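\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Capa}{\mathrm{Cap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\title{The Exact Price of the Bonferroni Correction\\ in Changepoint Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the detection of changes of arbitrary shape in the mean of a Gaussian sequence. A
Bonferroni scan evaluates a fixed list of local contrasts and combines the $z$-tests with a union
bound, which gives finite sample confidence intervals for changepoints. One such scan is known to
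attain the critical constant for an isolated jump. We show that Bonferroni scans match the entire
power function of every competitor. Given any test, there is one scan that localizes every short
signal, regardless of the mean elsewhere, as reliably as the test merely detects that signal at an
unknown location. The signal is not inflated, and after discounting chance rejections the loss in
power is $O(\log\log n/\sqrt{\log n})$. We also find the largest loss, over all dimensions, tests
and alternatives, from replacing a level $a$ test by a Bonferroni combination of $z$-tests. It is
asymptotic to $\log\log(1/a)/(4\sqrt{\pi\log(1/a)})$. The critical constant of an arbitrary class
of shapes is then identified through its Shannon capacity. Finally, Bonferroni scans retain the
optimal constant for detecting $n^{o(1)}$ changes simultaneously, and they can lose it when the
number of changes is any positive power of $n$.
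\end{abstract}

\section{Introduction}

\subsection{Problem statement and motivation}

We observe
\begin{equation}\label{model}
Y_i=\mu_i+Z_i,\qquad i=1,\ldots,n,
\end{equation}
with independent standard normal $Z_i$ and an unknown mean vector $\mu$. An index $\tau$ with
$\mu_\tau\neq\mu_{\tau+1}$ is a changepoint. We wish to report intervals such that, for every $\mu$,
all of them contain a changepoint with probability at least $1-\alpha$.

The simplest way to obtain this guarantee is to fix a list of local tests whose levels add up to
$\alpha$. Jang and Walther \cite{JW} showed that this device need not be wasteful. Their Lean
Bonferroni Changepoint Detection (LBD) applies two-sample tests to a sparse set of triplets of time
points. It detects $m$ jumps simultaneously if the energy of each exceeds
\begin{equation}\label{JWcond}
\sqrt{2\log(n/\delta)}+\sqrt{2\log m}+b_n ,
\end{equation}
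where $\delta$ is the distance to the nearest other changepoint and $b_n\to\infty$. For one jump,
the constant $\sqrt2$ in front of $\sqrt{\log(n/\delta)}$ cannot be improved by any method.

The stated aim of \cite{JW} is to find every change that can be found at all. Their argument applies
to an isolated jump, because such a signal is close to one of a small number of templates. It does
not apply to a burst of many weak jumps, which may be easy to detect although no single jump is.
For rich classes of this kind the Bonferroni correction is usually regarded as inefficient. Even for
a single jump, the critical constant does not describe the power close to the threshold.

We therefore ask three questions. First, how much power is lost by restricting attention to
Bonferroni combinations of local $z$-tests, if nothing is assumed about the shape of the change?
Second, what replaces the constant $\sqrt2$, and the triplets, for a general class of shapes?
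Third, does optimality persist when many changes have to be detected at once?

\subsection{Summary of key results}

Theorem~\ref{thm:main} is a complete class theorem. Take any level $\alpha$ test of $\mu=0$, and let
$\beta$ be its power against a given local signal at the least favorable location. There is a single
Bonferroni scan which, for every such signal, reports an interval inside the window of the signal
with probability at least
$$
\frac{\beta-\alpha}{1-\alpha}-C\,\frac{\log\log n}{\sqrt{\log n}} .
$$
This holds for all shapes, all amplitudes and all window lengths up to $n^p$, $p<1$. The competitor
knows that the mean is zero outside the window and only has to reject. The scan has to localize the
change and to tolerate an arbitrary mean outside the window.

Theorem~\ref{thm:price} gives the exact price of the Bonferroni correction for a Gaussian mean. Write
$z(a)$ for the upper $a$-quantile of $N(0,1)$ and $\kappa=\sqrt{2\pi}\,z(a)$. In any dimension, every
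level $a$ test can be replaced by a Bonferroni combination of $z$-tests of the same level at a cost
of $(\log\kappa+O(1))/\kappa$ in power, at all alternatives simultaneously. The chi-square test shows
that this is sharp, including the constant.

Theorem~\ref{thm:critical} shows that every class $S$ of shapes has a sharp detection threshold,
which a simple pruning rule attains. For a window of length $\delta$, the critical energy $R$ solves,
to first order,
$$
\frac{R^2}{2}=\log\frac n\delta+\Capa_S(R),
$$
where $\Capa_S(R)$ is the capacity of the Gaussian channel with inputs $Ru$, $u\in S$. The constant
$\sqrt2$ is the case in which the capacity is negligible.

Theorem~\ref{thm:many} extends (\ref{JWcond}) to arbitrary shapes. Detecting $m$ changes instead of
one costs at most a factor of about $1+\sqrt{\log m/\log(n/\delta)}$ in energy. Thus the critical
constant at most doubles for disjoint windows of length $\delta$, and it is unchanged if
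$m=n^{o(1)}$. Theorem~\ref{thm:fail} shows that general optimality ends there. For
$m=n^{\zeta+o(1)}$ with any $\zeta\in(0,1]$, there are signals for which every Bonferroni scan needs
a strictly larger constant than another valid procedure.

These are results about power in the model (\ref{model}). We bound the number of tests in the scans,
but we do not claim that the scans can always be constructed quickly.

\subsection{Literature survey and connections to existing work}

Confidence statements about changepoints are developed in \cite{FMS,Fry,VFLR}, and \cite{VFLR}
determines the detection threshold for multiple changepoints up to a constant factor.
Scale-dependent calibration goes back to \cite{DS}. Sparse approximating collections appear in
\cite{ADH,W10}. Walther and Perry \cite{WP} introduced the Bonferroni scan for intervals, \cite{JW}
carried it over to triplets, and \cite{DW} treats the false discovery rate. Their optimality results
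concern specific families of signals.

For general classes, \cite{ABDL} gives upper and lower bounds on the detection threshold that do not
match in general. It is well known that the maximum of the natural $z$-statistics can miss the
threshold, for example for moderately sparse means \cite{DJ} and for paths in a lattice \cite{ACHZ}.
Work on optimal Bonferroni weights \cite{Spj,DFKO} also takes the statistics as given. Here the
statistics are chosen along with the weights. Birnbaum \cite{Bir} showed that tests with convex
acceptance regions form a complete class. Such a region is an intersection of half-spaces, but the
union bound over its faces may be arbitrarily poor. The majorizing measure theorem \cite{Tal} repairs
the union bound after enlarging the region by a constant factor, which does not preserve power.

The proofs borrow several known ideas. The greedy selection of tests is modeled on Feinstein's
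maximal codes \cite{Fei}, on the $\kappa\beta$ bound of \cite{PPV}, and on the covering lemma of
\cite{CF}. The analytic inputs are Ehrhard's inequality \cite{Ehr} and a tail bound that Gozlan,
Madiman, Roberto and Samson \cite{GMRS}, and independently van Handel, deduced from it. That bound is
the sharp log-convex case of the theorem of Eldan--Lee and Lehec \cite{EL,Leh}. Capacity plays a
related role in resolvability \cite{HV} and in asynchronous communication \cite{CTT}, and our use of
a transport inequality follows Marton \cite{Mar}.

\section{Bonferroni scans}

We write $\P_\theta$ and $\E_\theta$ when $Y\sim N(\theta,I)$, in whichever dimension is under
discussion, and $\bPhi=1-\Phi$. A test is a measurable function $\varphi$ with values in $[0,1]$. It
has level $a$ if $\E_0\varphi\le a$.

\subsection{Testing for a changepoint with a Bonferroni scan}

A \emph{Bonferroni scan on $\R^d$ of level $a$} is a finite list of unit vectors $u_j$ and levels
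$\alpha_j>0$ with $\sum_j\alpha_j\le a$. It rejects if $\ip{u_j}{Y}>z(\alpha_j)$ for some $j$.

For an interval $I=(s,e]=\{s+1,\ldots,e\}$, let $W_I$ be the space of \emph{contrasts} on $I$. These
are the vectors that vanish outside $I$ and sum to zero. Let $\Pi_I$ be the orthogonal projection
onto $W_I$. We call $\Pi_I\mu$ the local signal and $\|\Pi_I\mu\|$ its energy. If $I$ consists of two
adjacent constant segments of $\mu$, this is the energy of the jump between them in the sense of
\cite{VFLR,JW}.

In a Bonferroni scan \emph{for changepoints}, each $u_j$ is a contrast on some interval $I_j$, and
$I_j$ is reported if $\ip{u_j}{Y}>z(\alpha_j)$. The Gaussian version of LBD is an example. If $\mu$
is constant on $I_j$, then $\ip{u_j}{Y}$ is standard normal. Hence a scan of level $\alpha$ satisfies
$$
\P_\mu(\mu\text{ is nonconstant on every reported interval})\ge1-\alpha
\qquad\text{for all }\mu\in\R^n .
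$$
We say that a procedure \emph{detects a change in $I$} if it reports a subinterval of $I$. For a scan
this event depends only on $\Pi_IY$, so its probability depends only on $\Pi_I\mu$.

\subsection{Lean collections for an arbitrary class of shapes}\label{sec:lean}

Let $S$ be a nonempty set of unit vectors in $\R^d$ and let $0<a\le1/8$. The \emph{effective number
of tests} $N=N(S,a)$ is the largest integer for which there are $u_1,\ldots,u_N\in S$ with
\begin{equation}\label{Neff}
\P_0\Bigl(\max_{j\le N}\ip{u_j}{Y}>z(a/N)\Bigr)\ge a/2 .
\end{equation}
So $N$ is the size of the largest subcollection on which the union bound loses at most a factor of
two. It is finite because the maximum in (\ref{Neff}) is at most $\|Y\|$. Set
$$
t=t(S,a):=z\bigl(a/(N+1)\bigr).
$$

A \emph{lean collection} is obtained by the following pruning rule. Start with the empty list. Given
$u_1,\ldots,u_k$, append any $u\in S$ that satisfies
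\begin{equation}\label{prune}
\P_0\bigl(\ip{u_j}{Y}\le t\text{ for all }j\le k\ \big|\ \ip{u}{Y}>t\bigr)\ge1/2,
\end{equation}
and stop when there is none. Each step raises $\P_0(\max_j\ip{u_j}{Y}>t)$ by at least $\bPhi(t)/2$.
By the maximality of $N$, the rule stops after at most $N$ steps. The \emph{lean scan}, which
compares each selected statistic with $t$, is therefore a Bonferroni scan of level $a$.

The rule involves only the null distribution, and $N$ need not be known. One may run it with the
threshold $z(a/k)$ for $k=2,3,\ldots$ until it first selects fewer than $k$ vectors. All proofs below
remain valid with $k-1$ in place of $N$.

\section{Bonferroni scans achieve optimal power}

\subsection{Matching the power of an arbitrary test}

Let $\psi$ be a level $\alpha$ test on $\R^n$. For instance, $\psi$ may reject whenever a given
changepoint procedure reports anything. For a mean vector $\mu$ and an interval $I$ define
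$$
\beta_\psi(\mu,I):=\min_{\theta}\E_\theta\psi ,
$$
where $\theta$ ranges over the translates of $\Pi_I\mu$ by those shifts that keep $I$ inside $(0,n]$.
This is the power of $\psi$ against the local signal when its location is unknown.

\begin{thm}\label{thm:main}
Let $\alpha,p\in(0,1)$. There are constants $C$ and $n_0$, depending only on $\alpha$ and $p$, with
the following property. For every $n\ge n_0$ and every level $\alpha$ test $\psi$ on $\R^n$, there is
a Bonferroni scan for changepoints of level $\alpha/\log n$ such that
\begin{equation}\label{main}
\P_\mu(\text{the scan detects a change in }I)\ \ge\
\frac{\beta_\psi(\mu,I)-\alpha}{1-\alpha}-C\,\frac{\log\log n}{\sqrt{\log n}}
\end{equation}
for all $\mu\in\R^n$ and all intervals $I$ with $|I|\le n^p$.
\end{thm}

The adjustment by $\alpha$ discounts chance rejections. Some adjustment is needed even for
competitors that localize, since a valid procedure may ignore the data and report every interval with
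probability $\alpha$. The competitor may also be given any known background $\mu^0$ in place of zero,
as one sees by applying the theorem to $\psi(\mu^0+\cdot)$.

The scan depends on $\psi$ but not on the signal. As its level is $\alpha/\log n$, the scans of
$\lfloor\log n\rfloor$ competitors can be merged into one scan of level $\alpha$. Hence for any
countable family of sequences of tests, such as all computable ones, a single sequence of level
$\alpha$ scans satisfies (\ref{main}) against each member for large $n$.

The scan can also be kept lean. If (\ref{main}) is required only for energies up to $K\sqrt{\log n}$,
then $n^{K^2/2+o(1)}$ contrasts suffice, see the end of Section~\ref{proof:main}. For $K=\sqrt2$ this
is $n^{1+o(1)}$, as for LBD.

\subsection{The price of the Bonferroni correction}

Define the worst case loss of power at level $a$ by
$$
\Delta(a):=\sup_{d\ge1}\ \sup_{\varphi}\ \inf_{U}\ \sup_{\theta\in\R^d}
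\bigl(\E_\theta\varphi-\P_\theta(U)\bigr).
$$
Here $\varphi$ ranges over the level $a$ tests on $\R^d$, and $U$ over the rejection regions of the
level $a$ Bonferroni scans on $\R^d$.

\begin{thm}\label{thm:price}
Let $0<a\le1/8$ and $\kappa=\sqrt{2\pi}\,z(a)$. Then
$$
\frac{\log\kappa-1-o(1)}{\kappa}\ \le\ \Delta(a)\ \le\ \frac{\log\kappa+1}{\kappa},
$$
where $o(1)$ refers to $a\to0$. In particular,
$\Delta(a)\sim\log\log(1/a)\big/\bigl(4\sqrt{\pi\log(1/a)}\bigr)$.
\end{thm}

In a long sequence a typical window of length $\delta$ can receive a level of order $\delta/n$ at
most, and at such levels the price tends to zero. So the success of the Bonferroni correction in
\cite{WP,JW} does not depend on the simple shape of a jump. The convergence is slow, however. The
bounds in the proof place $\Delta(10^{-6})$ between $0.10$ and $0.30$.

\subsection{The critical constant of an arbitrary class}

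Let $\Capa_S(R)$ be the supremum of the mutual information between $V$ and $RV+Z$. Here $V$ ranges
over the random vectors with finitely many values in $S$, and $Z\sim N(0,I)$ is independent of $V$.

\begin{thm}\label{thm:critical}
Let $S$ be a nonempty set of unit vectors in $\R^d$, $0<a\le1/8$, $z=z(a)$ and $t=t(S,a)$.
\begin{enumerate}
\item[(a)] For all $R\ge t$ and $u\in S$, the power of the lean scan at $Ru$ is at least
$\Phi\bigl((R/t-1)(z-2)-2\bigr)$.
\item[(b)] For all $0<R\le t$ and every level $a$ test $\varphi$,
$$\inf_{u\in S}\E_{Ru}\varphi\le\Phi\bigl(2-(1-R/t)z\bigr)+1/z .$$
\item[(c)] The equation $R^2/2=\log(1/a)+\Capa_S(R)$ has a unique solution $R_*>0$, and $t/R_*\to1$
as $a\to0$, uniformly in $d$ and $S$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor}
Take $M=\lfloor n/\delta\rfloor\to\infty$ disjoint windows of length $\delta=\delta_n$. Let $S=S_n$
be any set of unit contrasts on a window, let $t=t(S,\alpha/M)$, and let $\eps_n\in(0,1)$ satisfy
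$\eps_n\sqrt{\log M}\to\infty$.

The lean scans of the windows together have level $\alpha$. If the local signal of a window is $Ru$
with $u\in S$ and $R\ge(1+\eps_n)t$, they detect a change in it with probability tending to one.
Conversely, every level $\alpha$ test has power at most $\alpha+o(1)$ against $(1-\eps_n)tu$, for some
$u\in S$ placed in one of the windows.
\end{cor}

The condition on $\eps_n$ is the one found in \cite{JW} for a single jump. Signals that are not
aligned with the windows can be treated by using overlapping windows of twice the length and adding
the translates to $S$.

If $S$ spans $k$ dimensions, then $\Capa_S(R)\le\frac k2\log(1+R^2/k)$. So the critical constant is
$\sqrt2$ whenever $k=o(\log M)$. For an example with a different constant, let
$k=\lceil\rho\log n\rceil$ and consider the \emph{bursts}
\begin{equation}\label{burst}
(\sigma_1,-\sigma_1,\sigma_2,-\sigma_2,\ldots,\sigma_k,-\sigma_k)/\sqrt2,\qquad\sigma_i\in\{-1,1\}.
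\end{equation}
Let $S$ consist of these vectors divided by $\sqrt k$. Then $\Capa_S(R)=kJ(R^2/k)$, where $J(x)$ is
the mutual information between a random sign $\sigma$ and $\sqrt x\,\sigma+N(0,1)$. The critical
energy is thus asymptotic to $K\sqrt{\log n}$, where
$$
K^2/2=1+\rho\,J(K^2/\rho).
$$
At this energy every two-sample statistic has a bounded mean, so the triplets of LBD are of no use. A
Bonferroni scan over a pruned set of sign patterns is optimal.

\subsection{Detection of a growing number of changes}

\begin{thm}\label{thm:many}
The scan in Theorem~\ref{thm:main} can be chosen to have the following additional property. Let
$\eta>0$ and $b_n\to\infty$. Let $I_1,\ldots,I_m$ be distinct intervals of length at most $n^p$.
Suppose that for each $i$ we have $\beta_\psi(\mu/r_i,I_i)\ge\alpha+\eta$ for some
$$
r_i\ \ge\ 1+\frac{\sqrt{2\log m}+b_n}{\sqrt{2\log(n/|I_i|)}} .
$$
Then the scan detects a change in every $I_i$ with probability tending to one, uniformly in $\psi$,
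$\mu$, $m$ and the intervals.
\end{thm}

For jumps between segments of comparable lengths, multiplying the threshold $\sqrt{2\log(n/\delta)}$
by this factor gives (\ref{JWcond}). If $m=n^{o(1)}$, the factor can be taken to be $1+o(1)$. The
scan then finds all $m$ changes with the constant that the competitor needs to find one.

The next result shows that the restriction $m=n^{o(1)}$ cannot be removed. Take
$M=\lfloor n/(2k)\rfloor$ disjoint windows of length $2k$, where $k=\lceil\rho\log n\rceil$. Let
$\mathcal M_n$ be the set of mean vectors that equal some burst (\ref{burst}) on each of
$m=\lceil M^\zeta\rceil$ windows, called active, and vanish elsewhere.

\begin{thm}\label{thm:fail}
For every $\zeta\in(0,1]$ there are $\rho>0$ and $s>1$ such that the following hold.
\begin{enumerate}
\item[(a)] There is a procedure, which treats all locations alike, whose probability of a false
report tends to zero uniformly over $\mu\in\R^n$, and which detects a change in every active window
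with probability tending to one, uniformly over $\mu\in\mathcal M_n$.
\item[(b)] Every sequence of level $\alpha$ Bonferroni scans for changepoints satisfies
$$
\min_{\mu\in\mathcal M_n}\P_{s\mu}(\text{the scan detects a change in every active window})\to0 .
$$
\end{enumerate}
\end{thm}

The reason is that a union bound over linear statistics remains essentially valid for all
sub-Gaussian noise. This robustness has a cost once the probability of a miss has to be polynomially
small. The procedure in (a) uses a nonlinear local statistic.

\begin{thebibliography}{99}\small
\bibitem{ABDL} Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial
testing problems. \emph{Ann. Statist.} 38.
\bibitem{ACHZ} Arias-Castro, E., Cand\`es, E., Helgason, H. and Zeitouni, O. (2008). Searching for a
trail of evidence in a maze. \emph{Ann. Statist.} 36.
\bibitem{ADH} Arias-Castro, E., Donoho, D. and Huo, X. (2005). Near-optimal detection of geometric
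objects by fast multiscale methods. \emph{IEEE Trans. Inform. Theory} 51.
\bibitem{Bir} Birnbaum, A. (1955). Characterizations of complete classes of tests of some
multiparametric hypotheses, with applications to likelihood ratio tests. \emph{Ann. Math. Statist.} 26.
\bibitem{BL} Bobkov, S. and Ledoux, M. (2000). From Brunn--Minkowski to Brascamp--Lieb and to
logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} 10.
\bibitem{CTT} Chandar, V., Tchamkerten, A. and Tse, D. (2013). Asynchronous capacity per unit cost.
\emph{IEEE Trans. Inform. Theory} 59.
\bibitem{CF} C\'ordoba, A. and Fefferman, R. (1975). A geometric proof of the strong maximal theorem.
\emph{Ann. of Math.} 102.
\bibitem{DW} Davis, L. and Walther, G. (2026). An optimal false discovery rate controlling procedure
for changepoint detection. arXiv:2608.00219.
\bibitem{DFKO} Dobriban, E., Fortney, K., Kim, S. and Owen, A. (2015). Optimal multiple testing under
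a Gaussian prior on the effect sizes. \emph{Biometrika} 102.
\bibitem{DJ} Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous
mixtures. \emph{Ann. Statist.} 32.
\bibitem{DS} D\"umbgen, L. and Spokoiny, V. (2001). Multiscale testing of qualitative hypotheses.
\emph{Ann. Statist.} 29.
\bibitem{Ehr} Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53.
\bibitem{EL} Eldan, R. and Lee, J. (2018). Regularization under diffusion and anticoncentration of
the information content. \emph{Duke Math. J.} 167.
\bibitem{Fei} Feinstein, A. (1954). A new basic theorem of information theory. \emph{IRE Trans.
Inform. Theory} 4.
\bibitem{FMS} Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference.
\emph{J. R. Stat. Soc. B} 76.
\bibitem{Fry} Fryzlewicz, P. (2024). Narrowest significance pursuit: inference for multiple
change-points in linear models. \emph{J. Amer. Statist. Assoc.} 119.
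\bibitem{GMRS} Gozlan, N., Madiman, M., Roberto, C. and Samson, P.-M. (2017). Deviation inequalities
for convex functions motivated by the Talagrand conjecture. arXiv:1706.08688.
\bibitem{GSV} Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square
error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51.
\bibitem{HV} Han, T. S. and Verd\'u, S. (1993). Approximation theory of output statistics.
\emph{IEEE Trans. Inform. Theory} 39.
\bibitem{JW} Jang, J. and Walther, G. (2024). Fast and optimal changepoint detection and localization
using Bonferroni triplets. arXiv:2410.14866.
\bibitem{Leh} Lehec, J. (2016). Regularization in $L_1$ for the Ornstein--Uhlenbeck semigroup.
\emph{Ann. Fac. Sci. Toulouse Math.} 25.
\bibitem{Mar} Marton, K. (1986). A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform.
Theory} 32.
\bibitem{PPV} Polyanskiy, Y., Poor, H. V. and Verd\'u, S. (2010). Channel coding rate in the finite
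blocklength regime. \emph{IEEE Trans. Inform. Theory} 56.
\bibitem{Sion} Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8.
\bibitem{Spj} Spj{\o}tvoll, E. (1972). On the optimality of some multiple comparison procedures.
\emph{Ann. Math. Statist.} 43.
\bibitem{Tal} Talagrand, M. (1987). Regularity of Gaussian processes. \emph{Acta Math.} 159.
\bibitem{VFLR} Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal
change-point detection and localization. \emph{Ann. Statist.} 51.
\bibitem{W10} Walther, G. (2010). Optimal and fast detection of spatial clusters with scan
statistics. \emph{Ann. Statist.} 38.
\bibitem{WP} Walther, G. and Perry, A. (2022). Calibrating the scan statistic: finite sample
performance versus asymptotics. \emph{J. R. Stat. Soc. B} 84.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Auxiliary results}

We use three published inequalities.
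\begin{itemize}
\item[(E)] For convex $A,B\subset\R^d$ and $w\in[0,1]$,
$$\Phi^{-1}\bigl(\P_0(wA+(1-w)B)\bigr)\ge w\,\Phi^{-1}(\P_0(A))+(1-w)\,\Phi^{-1}(\P_0(B)),$$
see \cite{Ehr}. Applied to translates of a convex set $A$, this shows that
$r\mapsto\Phi^{-1}(\P_{r\theta}(A))$ is concave.
\item[(G)] If $f:\R^d\to\R$ is convex and $\E_0e^f=1$, then $\P_0(f\ge x^2/2)\le\bPhi(x)$ for all
$x>0$, see \cite[Theorem 1.4]{GMRS}.
\item[(T)] If $P$ is $N(0,I)$ conditioned on a convex set, then any law $Q$ has a coupling $(X,X')$
with $P$ such that $\E\|X-X'\|^2\le2\,\KL(Q\|P)$. This is Talagrand's transport inequality in its
form for strongly log-concave laws \cite{BL}.
\end{itemize}
A change of variables gives
\begin{equation}\label{tail}
\bPhi(x+y)\le e^{-xy-y^2/2}\,\bPhi(x),\qquad y\ge0,
\end{equation}
and therefore
\begin{equation}\label{quant}
z(a')-z(a)\le\frac{\log(a/a')}{z(a)},\qquad 0<a'<a<1/2 .
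\end{equation}
We write $L_\theta=\exp(\ip{\theta}{Y}-\|\theta\|^2/2)$ for the likelihood ratio, and $\xi$ for a
standard normal variable.

The first lemma says that a small level can be reduced further at little cost, at all alternatives
simultaneously.

\begin{lem}\label{lem:level}
Let $0<a'<a<1/2$ and let $\varphi$ be a level $a$ test on $\R^d$. There is a level $a'$ test
$\varphi'$ with
$$
\E_\theta\varphi'\ge\E_\theta\varphi-\frac{\log(a/a')}{\sqrt{2\pi}\,z(a)}
\qquad\text{for all }\theta\in\R^d .
$$
\end{lem}

\begin{proof}
Call the last fraction $\eps$. Let $\Lambda$ be a prior with finite support, let
$L=\int L_\theta\,d\Lambda(\theta)$, and let $v(y)=\inf\{w:\P_0(L>w)\le y\}$. By the Neyman--Pearson
lemma, the largest $\Lambda$-average power at level $b$ is $\int_0^bv(y)\,dy$. The function $\log L$
is convex and $\E_0L=1$, so (G) gives $v(\bPhi(x))\le e^{x^2/2}$ for $x>0$. With (\ref{quant}) we get
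$$
\int_{a'}^av(y)\,dy=\int_{z(a)}^{z(a')}v(\bPhi(x))\,\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,dx
\le\frac{z(a')-z(a)}{\sqrt{2\pi}}\le\eps .
$$
Thus for each $\Lambda$ some level $a'$ test $\varphi'$ satisfies
$\int(\E_\theta\varphi'-\E_\theta\varphi)\,d\Lambda\ge-\eps$. This expression is affine in $\Lambda$,
and it is affine and weak-$*$ continuous in $\varphi'$. The level $a'$ tests form a convex weak-$*$
compact subset of $L^\infty(\P_0)$. By the minimax theorem \cite{Sion}, one $\varphi'$ works for all
$\Lambda$, and in particular for all point masses.
\end{proof}

The second lemma spends the level saved in this way on a union bound.

\begin{lem}\label{lem:cover}
Let $\varphi$ be a level $a$ test on $\R^d$, let $0<c<1$ and $a/c<a'<1$. There is a Bonferroni scan
on $\R^d$ of level $a'$ whose rejection region $U$ satisfies $\E_\theta(\varphi\one_{U^c})\le c$ for
all $\theta\in\R^d$.
\end{lem}

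\begin{proof}
Choose $c_0\in(0,c)$ with $a/c_0<a'$. Divide the level $a'-a/c_0$ equally among the $2d$ one-sided
coordinate tests. There is an $R_0$ such that these tests alone have power at least $1-c$ when
$\|\theta\|>R_0$. Choose $x_0$ with $\bPhi(x_0-R_0)\le c-c_0$.

Start with $V=\emptyset$. As long as there is a half-space $H=\{y:\ip{u}{y}>x\}$ with $\|u\|=1$,
$x\le x_0$ and
\begin{equation}\label{greedy}
\E_0(\varphi\one_{H\setminus V})>c_0\,\P_0(H),
\end{equation}
add it to the scan with level $\P_0(H)$ and replace $V$ by $V\cup H$. The successive sets
$H\setminus V$ are disjoint, so the added levels sum to at most $a/c_0$. Each of them is at least
$\bPhi(x_0)$, so the process stops. The final region $U$ is the union of $V$ and the rejection
regions of the coordinate tests.

Let $0<\|\theta\|\le R_0$ and put $v_0=\exp(\|\theta\|x_0-\|\theta\|^2/2)$. For $0<v\le v_0$ the set
$\{L_\theta>v\}$ is a half-space with $x\le x_0$, so (\ref{greedy}) fails for it. Therefore
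\begin{align*}
\E_\theta(\varphi\one_{V^c})
&\le\P_\theta(L_\theta>v_0)+\int_0^{v_0}\E_0\bigl(\varphi\one_{\{L_\theta>v\}\setminus V}\bigr)\,dv\\
&\le\bPhi(x_0-\|\theta\|)+c_0\int_0^\infty\P_0(L_\theta>v)\,dv\ \le\ c .
\end{align*}
For $\theta=0$ the claim holds because $a<c$.
\end{proof}

The third lemma extracts a local test from a global one.

\begin{lem}\label{lem:block}
Let $\psi$ be a level $\alpha$ test on $\R^n$ and let $\eps>0$. Among any $M$ disjoint windows of
length $d$ there is a window $D$ with the following property. Some test $\varphi$ on $\R^d$ of level
$1/(4M\eps^2)$ satisfies
$$
\E_\theta\varphi\ge\frac{\E_{\theta^D}\psi-\alpha-\eps}{1-\alpha}\qquad\text{for all }\theta\in\R^d,
$$
where $\theta^D$ equals $\theta$ on $D$ and zero elsewhere.
\end{lem}

\begin{proof}
Let $\psi_D=\E_0(\psi\mid Y_i,\,i\in D)$. The variables $\psi_D-\E_0\psi$ are projections of
$\psi-\E_0\psi$ onto mutually orthogonal subspaces of $L^2(\P_0)$. Their variances therefore sum to
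at most $\mathrm{Var}_0\,\psi\le1/4$, and one of them is at most $1/(4M)$. For that window put
$\varphi=\one\{\psi_D>\alpha+\eps\}$. Chebyshev's inequality gives the level. The power bound follows
from $\E_{\theta^D}\psi=\E_\theta\psi_D$ and $\psi_D\le\alpha+\eps+(1-\alpha)\varphi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

The main difficulty is that the scan may use only contrasts inside $I$, while there are too many
intervals to give each a level of its own. We let two stopping times choose the endpoints instead.
Throughout, $n$ is large and
$$
\lambda=\lceil\log_2n\rceil+2,\qquad c=\lambda^{-3},\qquad q=\lambda^5+1 .
$$
A dyadic interval is one of the form $(i2^\ell,(i+1)2^\ell]$ with integers $i,\ell\ge0$.

\medskip\noindent\emph{Step 1: one test for each scale.}
Let $h$ be a power of two with $2\le h<2n^p$. Put $d=2h$ and $a=\alpha h/(16n\lambda^{23})$. Apply
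Lemma~\ref{lem:block} with $M=\lfloor n/d\rfloor$ and $\eps=1/\lambda$, and call the resulting window
$D_h$. Then reduce the level from $a_0=\lambda^2/(4M)$ to $a$ with Lemma~\ref{lem:level}. We have
$\log(a_0/a)=O(\log\log n)$ and $z(a_0)\ge\sqrt{(1-p)\log n}$. Hence we obtain a level $a$ test
$\varphi$ on $\R^d$ with
\begin{equation}\label{step1}
\E_\theta\varphi\ge\frac{\E_{\theta^{D_h}}\psi-\alpha}{1-\alpha}
-C'\,\frac{\log\log n}{\sqrt{\log n}}\qquad\text{for all }\theta\in\R^d ,
\end{equation}
where $C'$ depends only on $\alpha$ and $p$.

\medskip\noindent\emph{Step 2: a scan on $(0,d]$.}
The spaces $W_{(0,t]}$ increase with $t$. So $X_t=\E_0(\varphi\mid\Pi_{(0,t]}Y)$, $t=1,\ldots,d$, is
a martingale under $\P_0$. Let $T=\min\{t:X_t>c\}$, with $\min\emptyset=\infty$. Doob's inequality
gives $\P_0(T<\infty)\le a/c$.

Let $\mathcal B$ be the family of intervals $(i2^\ell,j2^\ell]\subset(0,d]$ with $\ell\ge0$ and
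$1\le j-i\le q$. Each point lies in at most $q^2\lambda$ of them. For $B\in\mathcal B$ with right
endpoint $t$, define a second martingale and its stopping time by
$$
X^B_k=\P_0\bigl(T\in B\mid\Pi_{(t-k,t]}Y\bigr),\quad k=1,\ldots,t,\qquad K_B=\min\{k:X^B_k>c\}.
$$
Again $\P_0(K_B<\infty)\le\P_0(T\in B)/c$. For each dyadic interval $B'=(x,y]\subset(0,t]$ put
$A_{B,B'}=\{K_B\in B'\}$. This event depends only on $\Pi_{(t-y,t]}Y$. Each $k$ lies in at most
$\lambda$ of the intervals $B'$, so
$$
\sum_{B,B'}\P_0(A_{B,B'})\le\frac\lambda c\sum_B\P_0(T\in B)\le\frac{q^2\lambda^2a}{c^2}.
$$

For each $A_{B,B'}$ of positive probability, apply Lemma~\ref{lem:cover} to its indicator in the
Euclidean space $W_{(t-y,t]}$, with $a'=2\P_0(A_{B,B'})/c$. This yields contrasts on $(t-y,t]$ whose
rejection region $U_{B,B'}$ satisfies
\begin{equation}\label{covered}
\P_\theta(A_{B,B'}\setminus U_{B,B'})\le c\qquad\text{for all }\theta .
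\end{equation}
For null events take $U_{B,B'}=\emptyset$. The total level of all these tests is at most
\begin{equation}\label{budget}
2q^2\lambda^2a/c^3\le8\lambda^{21}a=\alpha h/(2n\lambda^2).
\end{equation}

\medskip\noindent\emph{Step 3: the scan on $(0,n]$.}
For each $h$, place a copy of the scan of Step 2 in every window $(jh,(j+2)h]\subset(0,n]$ and in
$(n-2h,n]$. There are at most $n/h$ such windows, and every interval of length at most $h$ lies in
one of them. There are at most $\lambda$ values of $h$, so the total level is at most
$\alpha/(2\lambda)$.

For $0\le s<t<e\le n$, let $w_{ste}\in W_{(s,e]}$ be the unit contrast that compares the means over
$(s,t]$ and $(t,e]$. Add all contrasts $\pm w_{ste}$, each at level $\alpha/(2\lambda n^3)$. There
are at most $n^3$ of them, and their critical value is at most $3\sqrt{\log n}$. The whole scan has
level $\alpha/\lambda\le\alpha/\log n$.

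\medskip\noindent\emph{Step 4: the power.}
Let $I=(s,e]$ with $2\le|I|\le n^p$, the case $|I|=1$ being trivial. Put $\theta=\Pi_I\mu$. The
probability of detecting a change in $I$ is the same under $\mu$ and under $\theta$, so we work under
$\P_\theta$. If $|\ip{w_{ste}}{\theta}|>4\sqrt{\log n}$ for some $t$, this probability is at least
$\Phi(\sqrt{\log n})$ and (\ref{main}) holds. So assume
\begin{equation}\label{flat}
|\ip{w_{ste}}{\theta}|\le4\sqrt{\log n}\qquad\text{for all }s<t<e .
\end{equation}
Choose $h$ with $|I|\le h<2|I|$ and a window of Step 3 that contains $I$. Relabel this window as
$(0,d]$.

Since $\theta\in W_{(0,e]}$, the ratio $L_\theta$ is a function of $\Pi_{(0,e]}Y$. Thus
$\E_\theta\varphi=\E_\theta X_e\le c+\P_\theta(T\le e)$. Since $\theta$ is orthogonal to $W_{(0,s]}$,
we have $\P_\theta(T\le s)=\P_0(T\le s)\le a/c\le c$. Hence
\begin{equation}\label{TinI}
\P_\theta(T\in I)\ge\E_\theta\varphi-2c .
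\end{equation}

Next, $I$ is covered by at most $\lambda$ members of $\mathcal B$ whose right endpoints $t$ satisfy
\begin{equation}\label{near}
s<t\le e,\qquad e-t\le2|I|\lambda^{-5}.
\end{equation}
Indeed, let $\ell\ge0$ be minimal with $|I|\le(q-1)2^\ell$. If $\ell=0$, then $I\in\mathcal B$.
Otherwise $2^\ell<2|I|\lambda^{-5}$. In that case take
$(2^\ell\lfloor s/2^\ell\rfloor,2^\ell\lfloor e/2^\ell\rfloor]\in\mathcal B$, and split the remaining
piece of $I$, which is shorter than $2^\ell$, into at most $\ell$ dyadic intervals.

Fix a member $B$ of this cover, with right endpoint $t$. Put $\theta'=\Pi_{(s,t]}\theta$ and
$F_B=\{T\in B,\ K_B>t-s\}$. Both $L_{\theta'}$ and the event $\{K_B>t-s\}$ are determined by
$\Pi_{(s,t]}Y$. Therefore
$$
\P_{\theta'}(F_B)=\E_0\bigl(L_{\theta'}\one\{K_B>t-s\}\,X^B_{t-s}\bigr)\le c .
$$
The event $F_B$ is determined by $\Pi_{(0,t]}Y$. The total variation distance between two normal laws
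with identity covariance is at most the distance between their means. So
$\P_\theta(F_B)\le c+\|\Pi_{(0,t]}\theta-\theta'\|$. The vector in this norm is the projection of
$\theta\one_{(s,t]}-\theta'$ onto $W_{(0,t]}$. It vanishes if $t=e$. If $t<e$, we use that $\theta$
sums to zero, together with (\ref{flat}) and (\ref{near}), to get
$$
\|\theta\one_{(s,t]}-\theta'\|^2=\frac{\bigl(\sum_{i\in(s,t]}\theta_i\bigr)^2}{t-s}
=\ip{w_{ste}}{\theta}^2\,\frac{e-t}{|I|}\le32\lambda^{-4}.
$$
Hence $\P_\theta(F_B)\le c+6\lambda^{-2}$.

Finally, $(0,t-s]$ is a union of at most $\lambda$ dyadic intervals $B'$. So $\{K_B\le t-s\}$ is a
union of at most $\lambda$ events $A_{B,B'}$, and the intervals $(t-y,t]$ attached to them lie in
$I$. If $T\in I$ and no change is detected in $I$, then one of at most $\lambda$ events $F_B$ or one
of at most $\lambda^2$ events $A_{B,B'}\setminus U_{B,B'}$ occurs. By (\ref{covered}) and
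(\ref{TinI}),
$$
\P_\theta(\text{a change is detected in }I)
\ge\E_\theta\varphi-2c-\lambda(c+6\lambda^{-2})-\lambda^2c\ge\E_\theta\varphi-10/\lambda .
$$
Since $\theta^{D_h}$ is one of the translates in the definition of $\beta_\psi(\mu,I)$, the theorem
follows from (\ref{step1}).\hfill$\Box$

\medskip
Suppose that only energies up to $R_0=K\sqrt{\log n}$ matter. Then in Lemma~\ref{lem:cover} we may
omit the coordinate tests and take $c_0=c/2$ and $x_0=R_0+z(c/2)$. Every test from Step 2 then has
level at least $\bPhi(x_0)=n^{-K^2/2-o(1)}$, so there are at most $n^{K^2/2+o(1)}$ of them in all.
The at most $n^3$ two-sample tests are needed only if $K>4$, because otherwise (\ref{flat}) always
holds.

\subsection{Proof of Theorem~\ref{thm:price}}

Note that $\kappa>1$, and let $k>\kappa$. Lemma~\ref{lem:level} reduces the level from $a$ to $a/k$
at a cost of $(\log k)/\kappa$. Lemma~\ref{lem:cover} with $c=1/\kappa$ then gives a scan of level
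$a$ at a further cost of $1/\kappa$. Letting $k\downarrow\kappa$ proves the upper bound.

For the lower bound fix $a$, write $z=z(a)$, and let $d\to\infty$. Let $\varphi$ be the chi-square
test of size $a$. Draw $\theta$ uniformly from the sphere $\|\theta\|^2=z\sqrt{2d}$. Then
$(\|Y\|^2-d)/\sqrt{2d}$ converges in law to $X\sim N(z,1)$, and the power of $\varphi$ tends to
$1/2$.

Given $\|Y\|=r$, the vector $Y$ is uniform on a sphere. For a unit vector $u$, the conditional
density of $\ip uY$ at $y$ is thus $(c_d/r)(1-y^2/r^2)_+^{(d-3)/2}$, where $c_d\sim\sqrt{d/(2\pi)}$.
Its ratio to the standard normal density is
$$
\frac{c_d\sqrt{2\pi}}{r}\exp\Bigl(\frac{y^2}2+\frac{d-3}2\log\bigl(1-y^2/r^2\bigr)\Bigr),
\qquad|y|<r .
$$
The exponent is concave in $y^2$ and is largest at $y^2=(r^2-d+3)_+$. Call the largest ratio
$K_d(r)$. A Taylor expansion shows that $K_d(r)\to\exp(x_+^2/2)$ for $r^2=d+x\sqrt{2d}$, locally
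uniformly in $x$.

By the union bound, every scan of level $a$ rejects with conditional probability at most
$\min(1,aK_d(r))$. Averaging over $\theta$ and letting $d\to\infty$ gives
$$
\Delta(a)\ge\tfrac12-\E\min\bigl(1,\,ae^{X_+^2/2}\bigr).
$$
Put $x_0=\sqrt{2\log(1/a)}$. Splitting at $0$ and at $x_0$ bounds the expectation by
$$
a\Phi(-z)+\frac{a}{\sqrt{2\pi}}\int_{-\infty}^{x_0}e^{xz-z^2/2}\,dx+\bPhi(x_0-z)
=a^2+\frac{e^{-(x_0-z)^2/2}}{\kappa}+\bPhi(x_0-z).
$$
Hence $\Delta(a)\ge\Phi(x_0-z)-\frac12-\frac1\kappa-a^2$. Mills' inequality
$a\le e^{-z^2/2}/\kappa$ gives
$$
x_0-z\ge\sqrt{z^2+2\log\kappa}-z=(\log\kappa+o(1))/z\qquad(a\to0).
$$
Since $\Phi(y)-\frac12=y/\sqrt{2\pi}+O(y^3)$, the lower bound follows. The last claim follows from
$z\sim\sqrt{2\log(1/a)}$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:critical}}

Put $t_0=z(a/N)$. Then $t\ge t_0\ge z>1.15$, and (\ref{quant}) gives $t-t_0\le(\log2)/z<0.61$. For a
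closed convex set $A$ with $\P_0(A)\ge1-a$ and a unit vector $u$ define
$$
g(x)=\P_0(A\mid\ip uY=x),\qquad G(R)=\Phi^{-1}(\P_{Ru}(A)).
$$
The function $G$ is concave by (E), and $G(0)\ge z$. The function $g$ is log-concave by Pr\'ekopa's
theorem, so its superlevel sets are intervals. Since $\P_0(A\mid\ip uY\le0)\ge1-2a$, there is an
$x_0\le0$ with $g(x_0)\ge3/4$.

\medskip\noindent\emph{Part (a).}
Let $A$ be the acceptance region of the lean scan and let $u\in S$. The rule (\ref{prune}) has
stopped, so $\E(g(\xi)\mid\xi>t)<1/2$. By (\ref{tail}), $\P(\xi\le t+1\mid\xi>t)\ge3/4$. Hence
$g(x_1)\le2/3$ for some $x_1\in[t,t+1]$. As $g(x_0)>2/3$, it follows that $g\le2/3$ on
$[t+1,\infty)$. Thus $\P_{tu}(A^c)\ge\bPhi(1)/3>\bPhi(2)$, which means $G(t)\le2$. For $R\ge t$
concavity yields
$$
G(R)\le(R/t)\,G(t)-(R/t-1)\,G(0)\le2-(R/t-1)(z-2).
$$

\medskip\noindent\emph{Part (b).}
Take $u_1,\ldots,u_N$ as in (\ref{Neff}). Put $H_j=\{y:\ip{u_j}{y}>t_0\}$ and $U=\bigcup_jH_j$.
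Consider a test that maximizes the smallest power at $Ru_1,\ldots,Ru_N$ among tests of level $a/4$.
By the minimax theorem it exists, and it is most powerful against some mixture of these alternatives.
The likelihood ratio of the mixture is convex, real analytic and nonconstant, so its level sets are
null sets. By the Neyman--Pearson lemma, the test is almost everywhere the indicator of $A^c$ for a
closed convex set $A$ with $\P_0(A^c)=a/4$. Now
$$
\sum_j\P_0(A\cap H_j)\ge\P_0(U)-\frac a4\ge\frac14\sum_j\P_0(H_j).
$$
So for some $u=u_j$ we have $\E(g(\xi)\mid\xi>t_0)\ge1/4$, and thus $g(x_1)\ge1/4$ for some
$x_1>t_0$. Together with $g(x_0)\ge3/4$ this gives $g\ge1/4$ on $[0,t_0]$. Therefore
$$
\P_{tu}(A)\ge\tfrac14\bigl(\Phi(t_0-t)-\Phi(-t)\bigr)
\ge\tfrac14\bigl(\Phi(-0.61)-\tfrac1{16}\bigr)>\Phi(-2).
$$
So $G(t)\ge-2$, and concavity gives $G(R)\ge(1-R/t)z-2$. This proves (b) for tests of level $a/4$,
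without the term $1/z$. By Lemma~\ref{lem:level}, raising the level to $a$ adds at most
$(\log4)/(\sqrt{2\pi}\,z)\le1/z$.

\medskip\noindent\emph{Part (c).}
Let $D(R)=R^2/2-\Capa_S(R)$. The mutual information between $V$ and $RV+Z$ equals $R^2/2$ minus the
divergence of the law of $RV+Z$ from $\P_0$. Hence $D(R)$ is the infimum of $\KL(Q\|\P_0)$ over the
finite mixtures $Q$ of the laws $\P_{Ru}$, $u\in S$.

Mutual information is nondecreasing and concave in $R^2$ \cite{GSV}, and it vanishes at zero. So
$\Capa_S(R)\le\Capa_S(rR)\le r^2\Capa_S(R)$ for $r\ge1$. Thus $D$ is continuous, $D(0)=0$, and
\begin{equation}\label{homog}
D(rR)\ge r^2D(R),\qquad r\ge1 .
\end{equation}
Moreover $D(R)\ge R^2/2-\frac d2\log(1+R^2/d)\to\infty$. This proves that $R_*$ exists and is unique.
All $o(1)$ terms below depend on $a$ only.

By (a), the lean scan has level $a$ and power $1-o(1)$ at the energy $R_1=(1+z^{-1/2})t$. The data
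processing inequality gives $D(R_1)\ge(1-o(1))\log(1/a)-\log2$. By (\ref{homog}),
$R_*\le(1+o(1))t$.

For the converse take $H_j$ and $U$ as in part (b). Put $E_j=H_j\setminus\bigcup_{i<j}H_i$ and
$w_j=\P_0(E_j)/\P_0(U)$, and drop the indices with $w_j=0$. Then
$\P_0(\cdot\mid U)=\sum_jw_j\P_0(\cdot\mid E_j)$. By Jensen's inequality,
$$
\sum_jw_j\,\KL\bigl(\P_0(\cdot\mid E_j)\,\|\,\P_0(\cdot\mid H_j)\bigr)
=\sum_jw_j\log\frac{\P_0(H_j)}{\P_0(E_j)}\le\log\frac a{\P_0(U)}\le\log2 .
$$
The law $\P_0(\cdot\mid H_j)$ differs from $\P_{t_0u_j}$ only in the coordinate along $u_j$. By
(\ref{tail}), the overshoot of this coordinate over $t_0$ has second moment at most $2$. Drawing this
coordinate independently under the two laws couples them with mean squared distance at most $3$. We
combine this with (T), the triangle inequality and $(\sqrt{2\log2}+\sqrt3)^2\le9$, and obtain random
vectors
$$
X\sim\sum_jw_j\P_{t_0u_j},\qquad X'\sim\P_0(\cdot\mid U),\qquad\E\|X-X'\|^2\le9 .
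$$

Let $\sigma=z^{-1/2}$, $\rho=\sqrt{1-\sigma^2}$, and let $Z\sim N(0,I)$ be independent of $(X,X')$.
The law of $\rho X+\sigma Z$ is $Q=\sum_jw_j\P_{\rho t_0u_j}$. Put $f=\log(dQ/d\P_0)$. For fixed $x$
and $x'$, the variational formula for relative entropy gives
$$
\E f(\rho x+\sigma Z)\le\frac{\rho^2\|x-x'\|^2}{2\sigma^2}+\log\E e^{f(\rho x'+\sigma Z)} .
$$
We integrate over $(X,X')$ and apply Jensen's inequality. The law of $X'$ has density at most $2/a$
with respect to $\P_0$, and hence so does the law of $\rho X'+\sigma Z$. As $\E_0e^f=1$, we get
$$
D(\rho t_0)\le\KL(Q\|\P_0)\le\tfrac92z+\log(2/a)=(1+o(1))\log(1/a).
$$
By (\ref{homog}), $\rho t_0\le(1+o(1))R_*$. Since $\rho\to1$ and $t/t_0\to1$, the proof is
complete.\hfill$\Box$

\subsection{Proof of Corollary~\ref{cor}}

Here $a=\alpha/M$ and $z\sim\sqrt{2\log M}$, so $\eps_nz\to\infty$. The first claim is part (a) of
Theorem~\ref{thm:critical}. For the second, apply Lemma~\ref{lem:block} with $\eps=1/z$. Then reduce
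the level from $z^2/(4M)$ to $a$ with Lemma~\ref{lem:level}, at a cost of $O((\log z)/z)$. By part
(b), the resulting test has power $o(1)$ at $(1-\eps_n)tu$ for some $u\in S$. So the original test
has power at most $\alpha+o(1)$ when this signal is placed in the window $D$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:many}}

We use the scan of Section~\ref{proof:main}. Fix $I=I_i$ and $r=r_i$. Put $\theta=\Pi_I\mu/r$ and
$x=\sqrt{2\log(n/|I|)}$. Step 4 used only tests inside $I$ that are two-sample tests or come from one
window with $h<2|I|$. By (\ref{budget}), their total level is at most
$$
\frac{\alpha h}{2n\lambda^2}+\frac{\alpha|I|^3}{2\lambda n^3}\le\frac{|I|}n .
$$
Let $A$ be the convex set on which none of them rejects, and let $G(v)=\Phi^{-1}(\P_{v\theta}(A))$.
For large $n$ we have $G(0)\ge z(|I|/n)\ge x-1$. Step 4 gives $\P_\theta(A^c)\ge\eta/2$, so
$G(1)\le K:=z(\eta/2)$. By (E),
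\begin{align*}
G(r)&\le K-(r-1)(x-1-K)\\
&\le K-\bigl(\sqrt{2\log m}+b_n\bigr)\Bigl(1-\frac{1+K}x\Bigr)\ \le\ -\sqrt{2\log m}-b_n/3
\end{align*}
for large $n$. The last step uses $m\le n^2$ and $x^2\ge2(1-p)\log n$. Hence the probability of
missing some $I_i$ is at most $m\,\bPhi(\sqrt{2\log m}+b_n/3)\le e^{-b_n^2/18}\to0$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:fail}}

\emph{Choice of the constants.}
Let $\gamma=N(0,1)$ and $P_s=\frac12N(s,1)+\frac12N(-s,1)$. Put
$\ell(x)=(dP_1/d\gamma)(x)=e^{-1/2}\cosh x$. For $r\in[0,1]$ let
$\Lambda(r)=\log\int\ell^r\,d\gamma$ and $dQ_r=\ell^re^{-\Lambda(r)}\,d\gamma$. Then
$$
\KL(Q_r\|\gamma)=r\Lambda'(r)-\Lambda(r),\qquad\KL(Q_r\|P_1)=(r-1)\Lambda'(r)-\Lambda(r).
$$
Both are continuous in $r$. The first increases strictly from zero and the second decreases strictly
to zero. So we can fix $r\in(0,1)$ with $\KL(Q_r\|P_1)=\zeta A$, where $A:=\KL(Q_r\|\gamma)$.

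The law $Q_r$ is not a mixture of the laws $N(v,1)$, $v\in\R$. Indeed, the density of such a mixture
extends to an entire function. Then $(\cosh x)^r$ would extend to an entire function $F$ with
$F'/F=r\tanh$. This has residue $r$ at $i\pi/2$, whereas the residues of $F'/F$ are integers.

The set of these mixtures is convex. It is weakly closed, because tightness of the mixtures implies
tightness of the mixing laws. By the Hahn--Banach theorem there is a bounded continuous $g$ with
$$
\int g\,dQ_r>0\ge\E\,g(v+\xi)\qquad\text{for all }v\in\R .
$$
For small $\eps>0$, the measure $d\nu=(1+\eps g)\,d\gamma$ has density at least $1/2$ with respect to
$\gamma$, and $\int\log(1+\eps g)\,dQ_r>0$. It is sub-Gaussian:
\begin{equation}\label{subg}
\int e^{vx}\,d\nu(x)=e^{v^2/2}\bigl(1+\eps\,\E\,g(v+\xi)\bigr)\le e^{v^2/2},\qquad v\in\R .
\end{equation}
We have $\int\log(dQ_r/d\nu)\,dQ_r<A$. Take $Q=Q_{r'}$ with $r'$ slightly larger than $r$, and then
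take $s$ slightly larger than $1$. By continuity,
$$
A':=\int\log\frac{dQ}{d\nu}\,dQ<A,\qquad B':=\KL(Q\|P_s)<\zeta A .
$$
Finally choose $\rho$ slightly larger than $1/A$ and $\eta>0$ small, so that
\begin{equation}\label{rho}
\rho A>1,\qquad\rho(A'+\eta)<1,\qquad\rho(B'+\eta)<\zeta .
\end{equation}

In a window of length $2k$ we use the orthonormal coordinates $X_i=(Y_{2i-1}-Y_{2i})/\sqrt2$ and
$X_i'=(Y_{2i-1}+Y_{2i})/\sqrt2$, $i\le k$. If the mean is $s$ times a burst, then $X_i$ has mean
$s\sigma_i$ and $X_i'$ has mean zero.

\medskip\noindent\emph{Part (a).}
Report every interval of length $2k$ on which $\sum_i\log\ell(X_i)>k\Lambda'(r)$. If $\mu$ is
constant on the interval, Chernoff's bound with parameter $r$ shows that this has probability at most
$e^{-kA}$. On an active window the $|X_i|$ have the same law as under $P_1$. Since $\ell$ is even,
Chernoff's bound with parameter $r-1$ shows that the window is missed with probability at most
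$e^{-k\zeta A}$. By (\ref{rho}), both $ne^{-kA}$ and $me^{-k\zeta A}$ tend to zero.

\medskip\noindent\emph{Part (b).}
In at least $M/2$ of the windows, the tests that lie inside the window have total level at most
$2/M$. Fix such a window, and let $U\subset\R^{2k}$ be the rejection region of these tests. Let
$\mathbf Q$, $\mathbf P$ and $\boldsymbol\nu$ be the product measures with factors $Q$, $P_s$ and
$\nu$, respectively, for the $X_i$, and with factors $\gamma$ for the $X_i'$. By the law of large
numbers, the set
$$
E=\Bigl\{y:\ \|y\|\le k,\quad\frac{d\mathbf Q}{d\boldsymbol\nu}(y)\le e^{k(A'+\eta)},\quad
\frac{d\mathbf Q}{d\mathbf P}(y)\le e^{k(B'+\eta)}\Bigr\}
$$
satisfies $\mathbf Q(E)\to1$.

For large $n$, every test in the window has a positive critical value $x$. If $x>k$, its half-space
$H$ does not meet $E$. If $x\le k$, then (\ref{subg}) and Chernoff's bound give
$\boldsymbol\nu(H)\le e^{-x^2/2}\le3(1+k)\bPhi(x)$. Here we used
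$\bPhi(x)\ge e^{-x^2/2}/(\sqrt{2\pi}(1+x))$. Summing over the tests and using (\ref{rho}), we find
$$
\mathbf Q(U\cap E)\le e^{k(A'+\eta)}\,\frac{6(1+k)}M\to0 .
$$
Consequently, for some $\zeta'<\zeta$ and all large $n$,
$$
\mathbf P(U^c)\ge e^{-k(B'+\eta)}\,\mathbf Q(E\setminus U)\ge n^{-\zeta'} .
$$

The measure $\mathbf P$ is the average, over all sign patterns, of the law of the data when the mean
is $s$ times a burst. So some pattern is missed with probability at least $n^{-\zeta'}$. Choose
$\mu\in\mathcal M_n$ with at least $m/2$ active windows of this kind, each carrying such a pattern.
Detections in different windows are independent. Under $\P_{s\mu}$, all of them therefore occur with
probability at most $(1-n^{-\zeta'})^{m/2}$. This tends to zero because
$m=n^{\zeta+o(1)}$.\hfill$\Box$

\end{document}
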